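# The Exact Pure-Privacy Cost of a Posterior Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample from a strongly log-concave Gibbs posterior with Lipschitz losses satisfies $\mu$-Gaussian differential privacy (DP), but in general not pure DP. Existing methods obtain pure DP by localizing the posterior or perturbing the sample. We determine the least privacy budget that any such modification needs. In dimension $d$, for datasets of size $e^{o(d)}$, the threshold is $\varepsilon=c_\star\mu\sqrt d$, where
$$c_\star=\max_{u>0}\frac{\log(1+u^2/2)}{u}=0.5690\ldots$$
Above the threshold, an $\varepsilon$-DP mechanism is exponentially close to the posterior in total variation (TV) on every dataset. This needs neither smoothness nor a bounded domain. Below it, every $\varepsilon$-DP mechanism is nearly singular to the posterior on some well-conditioned instance. For datasets of unrestricted size, the constant is exactly $1$. As an application, we locate the leading constant of the minimax risk of strongly convex empirical risk minimization under pure DP between $0.270$ and $0.324$.

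## 1 Introduction

Pure $\varepsilon$-DP bounds the privacy loss at every output, however unlikely. Posterior sampling meets this requirement on a bounded domain, at a cost proportional to the diameter. For a strongly convex objective that cost is wasteful, because the posterior concentrates on a small region. Gaussian DP (GDP) reflects this: posterior sampling is $\mu$-GDP for a $\mu$ that does not involve the domain (Gopi et al., 2022).

Lin et al. (2024) obtain pure DP in three steps. They privately choose a small ball, restrict the posterior to it, and apply Approximate Sample Perturbation (ASAP) to an MCMC sample of the restricted law. The restricted posterior serves as their pure-DP *reference* mechanism. It is one of many possible references, and its privacy bound is at least $16\mu\sqrt d$ before the other two steps are paid for. This raises the following question:

> *What is the smallest $\varepsilon$ for which some $\varepsilon$-DP mechanism still samples approximately from the posterior?*

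We answer it, including the leading constant. The answer comes from comparing the posterior of one dataset with *heated* posteriors of the others.

### 1.1 Our Contributions

1. We construct a pure-DP mechanism within TV distance $\xi$ of the posterior, with
$$\varepsilon=\mu\big(c_\star\sqrt d+O(\sqrt{\log(n/\xi)})\big)+\xi$$
for datasets of at most $n$ records (Theorem 1). The main tools are two pointwise comparisons between Gibbs densities (Lemmas 1 and 2).
2. We prove a strong converse (Theorem 2). Any smaller constant forces TV error $1-o(1)$ and Wasserstein error of the order of the posterior's radius. Both theorems hold with $1$ in place of $c_\star$ when the dataset size is unrestricted.
3. For $G$-Lipschitz convex losses and an $m$-strongly convex regularizer, we show that the minimax excess risk lies asymptotically between $2/e^2$ and $c_\star^2$ times $d^2G^2/(m\varepsilon^2)$ (Theorem 3). The two constants differ by a factor less than $1.2$.

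### 1.2 Related Work

Posterior sampling has been analyzed under pure DP (Wang et al., 2015), approximate DP (Minami et al., 2016), Rényi DP (Geumlek et al., 2017) and GDP (Gopi et al., 2022; Bok et al., 2024). Lin et al. (2025) convert approximate DP to pure DP by randomized post-processing. On a bounded domain, their method turns a GDP guarantee into a pure one at a cost of $\sqrt d$ times a logarithmic factor. To our knowledge, no sharp threshold was known for this class of posteriors.

For strongly convex empirical risk minimization, Bassily et al. (2014) proved a lower bound of order $d^2G^2/(m\varepsilon^2)$ and matched it up to a logarithm by localization. Ganesh et al. (2023) iterate the localization. Lin et al. (2024) give a nearly linear-time method for smooth losses. These works do not address the leading constant.

Our mechanism normalizes a supremum of likelihoods discounted by dataset distance. This construction is related to the extension theorem of Borgs et al. (2018). Fitzsimons (2026) uses it for query release, together with a split into near and far datasets that also appears in our proof. In both works, normalization doubles the privacy parameter. We avoid that loss by restricting each likelihood to its typical set and proving that the normalizer is close to one.

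The proof of Lemma 1 follows the derivation of log-Sobolev inequalities from the Prékopa–Leindler inequality by Bobkov and Ledoux (2000). Bolley et al. (2018) give related dimensional refinements. Our lower bounds are packing arguments in the sense of Hardt and Talwar (2010).

## 2 Problem Setup and Preliminaries

**Symbols and notations.** The domain $\Theta\subseteq\mathbb R^d$ is closed and convex with nonempty interior. Integrals are over $\Theta$, and $\|\cdot\|$ is the Euclidean norm. We identify a distribution $\pi$ with its density and write $\pi f=\int f\,d\pi$. We write $\mathrm{Gibbs}(U)=e^{-U}/\int e^{-U}$.

### 2.1 Differentially Private Empirical Risk Minimization (DP-ERM)

A *record* is a convex $G$-Lipschitz loss $\ell:\Theta\to\mathbb R$. A dataset $D$ is a finite multiset of records. Given a public, continuous, $m$-strongly convex regularizer $g$, the objective is
$$J_D=g+\sum_{\ell\in D}\ell .$$
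Thus $m$ plays the role of $\alpha n$ in Lin et al. (2024). The excess risk of $\theta$ is $J_D(\theta)-\min J_D$.

### 2.2 Differential Privacy Definitions

Let $\mathcal D_n$ be the datasets with at most $n$ records, and let $\mathcal D_\infty$ be all datasets. Let $\mathrm{dist}(D,D')$ be the number of additions and removals needed to turn $D$ into $D'$. A mechanism $\mathcal M$ is $\varepsilon$-DP on one of these classes if
$$\mathbb P[\mathcal M(D)\in S]\le e^{\varepsilon\,\mathrm{dist}(D,D')}\,\mathbb P[\mathcal M(D')\in S]$$
for all $D,D'$ in the class and all measurable $S$. It suffices to check pairs at distance one.

### 2.3 Exact Posterior Sampling

The posterior at inverse temperature $\gamma$ is $\pi_D=\mathrm{Gibbs}(\gamma J_D)$. Its GDP parameter is
$$\mu=G\sqrt{\gamma/m}.$$
In the proofs we rescale $\theta$ by $\sqrt{\gamma m}$ and absorb $\gamma$ into the objective. In these *normalized units*, $\pi_D=\mathrm{Gibbs}(V_D)$, the potential $V_D$ is $1$-strongly convex, and every record is $\mu$-Lipschitz.

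We use three known results.

**Fact 1 (Prékopa–Leindler).** Let $w_1,\dots,w_k>0$ sum to one. If nonnegative measurable functions on $\mathbb R^d$ satisfy $h(\sum_iw_iy_i)\ge\prod_if_i(y_i)^{w_i}$ for all $y_1,\dots,y_k$, then $\int h\ge\prod_i(\int f_i)^{w_i}$.

**Fact 2 (Gaussian concentration; see Bobkov and Ledoux, 2000).** Let $\pi=\mathrm{Gibbs}(V)$ with $V$ $1$-strongly convex. Every $L$-Lipschitz $f$ satisfies $\pi e^{f-\pi f}\le e^{L^2/2}$. In particular, $\mathrm{Cov}(\pi)\preceq I$.

**Fact 3 (Fradelizi et al., 2016).** Let $\pi=\mathrm{Gibbs}(V)$ with $V$ convex. Then $\pi V-\inf V\le d$. Moreover, for $|t|\le1/2$,
$$\log\pi e^{t(V-\pi V)}\le d\,(-t-\log(1-t))\le dt^2 .$$

## 3 Technical Tools

This section uses normalized units. The proofs are in Appendix A.

### 3.1 Overview: Why Do We Raise the Temperature?

Suppose $D'$ adds $k$ records to $D$. An $\varepsilon$-DP mechanism run on $D$ must give the typical points of $\pi_{D'}$ at least about $e^{-\varepsilon k}$ times their $\pi_{D'}$-density. The posterior $\pi_D$ may give them only the fraction $e^{-k^2\mu^2/2}$, which is too little for large $k$.

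A heated version of $\pi_D$ does better. We show that a single temperature, depending only on $k$, gives the fraction
$$\Big(1+\frac{k^2\mu^2}{2d}\Big)^{-d}$$
for all such $D'$ at once. This is at least $e^{-\varepsilon k}$ for every real $k>0$ exactly when $\varepsilon\ge c_\star\mu\sqrt d$.

### 3.2 Comparison with a Heated Posterior

**Lemma 1 (Heating).** Let $\pi=\mathrm{Gibbs}(V)$ with $V$ $1$-strongly convex. Let $f$ be $L$-Lipschitz and $0<\beta\le1$. Then, pointwise on $\Theta$,
$$\log\frac{\pi}{\mathrm{Gibbs}(\beta(V-f))}\le d(\beta-1-\log\beta)+\frac{\beta L^2}{2}-(1-\beta)(V-\pi V)-\beta(f-\pi f).$$

At points where $V$ and $f$ take their mean values, the choice $1/\beta=1+L^2/(2d)$ makes the right-hand side equal to $d\log(1+L^2/(2d))$.

### 3.3 Replacing Many Records by One

Lemma 1 handles records of $D'$ that are missing from $D$, because the typical set of $\pi_{D'}$ can be defined using those records. It cannot be defined using the records of $D\setminus D'$. A union bound over subsets of $D$ would also be too costly. The next lemma reduces it to a union bound over single records.

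**Lemma 2 (One record for many).** Let $V$ be $1$-strongly convex, let $\ell_1,\dots,\ell_k$ be $\mu$-Lipschitz, and let $\beta>0$. Then, pointwise on $\Theta$,
$$\mathrm{Gibbs}\Big(\beta\Big(V-\sum_i\ell_i\Big)\Big)\le e^{\beta k^2\mu^2/2}\max_i\,\mathrm{Gibbs}\big(\beta(V-k\ell_i)\big).$$

The densities on the right need not be log-concave.

## 4 Main Results: The Threshold for Pure Posterior Sampling

### 4.1 The Optimal Reference Mechanism

**Algorithm 1 (Typical-set envelope).** The parameters are $\varepsilon_0>0$ and an open typical set $A_{D'}$ for each dataset $D'$. Both are specified in Appendix B. On input $D$:

1. Form $\displaystyle p_D(\theta)=\sup_{D'}\,e^{-\varepsilon_0\,\mathrm{dist}(D,D')}\,\pi_{D'}(\theta)\,\mathbf 1\{\theta\in A_{D'}\}$.
2. Return a sample from $p_D/\int p_D$.

**Theorem 1 (Achievability).** On $\mathcal D_n$, set $(c,N)=(c_\star,n)$. On $\mathcal D_\infty$, set $(c,N)=(1,\max\{1,d/\mu\})$. Let $\xi\in(0,1)$, and suppose that $\Lambda:=\log(24N^4/\xi)\le d/10$. Then Algorithm 1 is $\varepsilon$-DP with
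$$\varepsilon=\mu\big(c\sqrt d+16\sqrt\Lambda\big)+\xi ,$$
and its output is within TV distance $\xi$ of $\pi_D$ for every $D$.

**Theorem 2 (Strong converse).** Fix $\eta\in(0,1/2)$, and let $d\to\infty$ with $\mu=o(\sqrt d)$. Take $\Theta=\mathbb R^d$ and $g=m\|\cdot\|^2/2$. Suppose that either

1. $\mathcal M$ is $(c_\star-\eta)\mu\sqrt d$-DP on $\mathcal D_n$, where $n\ge3\sqrt d/\mu$; or
2. $\mathcal M$ is $(1-\eta)\mu\sqrt d$-DP on $\mathcal D_\infty$.

Then some dataset $D$ in the class satisfies
$$d_{\rm TV}(\mathcal M(D),\pi_D)\ge1-o(1),\qquad W_1(\mathcal M(D),\pi_D)\ge\Delta_\eta\sqrt{d/(\gamma m)},$$
where $\Delta_\eta>0$ depends only on $\eta$. For this dataset, $J_D$ is smooth with condition number less than $9$.

The proofs are in Appendices B and C.

**Remark 1.** Suppose that $\log n=o(d)$ and the assumptions on $\mu$ and $n$ in case 1 hold. Taking $\Lambda$ to be a small multiple of $\eta^2d$ in Theorem 1 gives TV error $e^{-\Omega(\eta^2d)}$ at $\varepsilon=(c_\star+\eta)\mu\sqrt d$. The optimal worst-case TV error therefore drops from $1-o(1)$ to exponentially small at $c_\star$.

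**Remark 2.** Since $W_1\le W_\infty$, the converse also covers $W_\infty$ approximation. It applies to any pure-DP pipeline built on ASAP whose total displacement is small compared with the posterior radius.

### 4.2 End-to-End Guarantees for DP-ERM

Let $\mathcal R$ be the minimax expected excess risk of $\varepsilon$-DP mechanisms on $\mathcal D_n$, maximized over the public pair $(\Theta,g)$.

**Theorem 3.** Let $d\to\infty$ with $\varepsilon=o(d)$, $n\ge3d/\varepsilon$ and $\log n=o(d)$. Then
$$\Big(\frac2{e^2}-o(1)\Big)\frac{d^2G^2}{m\varepsilon^2}\le\mathcal R\le\big(c_\star^2+o(1)\big)\frac{d^2G^2}{m\varepsilon^2}.$$
Here $2/e^2=0.2706\ldots$ and $c_\star^2=0.3238\ldots$. Algorithm 1 attains the upper bound.

The proof is in Appendix D.

**Comparison with existing work.** In the parameter choice of Lin et al. (2024), the posterior is restricted to a ball of radius $B\ge8\sqrt{d/(\gamma m)}$, at privacy cost $2\gamma GB\ge16\mu\sqrt d$. Theorem 1 lowers the coefficient to its optimal value and has no separate localization budget. Their risk bound assumes smoothness and carries a factor $\log d+\log\kappa$, where $\kappa$ is the condition number. Theorem 3 removes both. Their algorithm is efficient, whereas ours is information-theoretic.

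## 5 Conclusion

In the worst case over strongly log-concave posteriors with Lipschitz convex losses, one sample costs $(c_\star+o(1))\mu\sqrt d$ in pure DP for datasets of subexponential size. Reaching this cost requires changing the posterior only on an event of small probability. The resulting mechanism is within a factor $1.2$ of minimax optimal for strongly convex DP-ERM.

**Limitations.** We do not know how to run Algorithm 1 in polynomial time. The gap in Theorem 3 remains open, as does the threshold when $\log n$ is proportional to $d$. Our constants are for add/remove neighbors.

## References

- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.
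- F. Bolley, I. Gentil, A. Guillin. Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp–Lieb inequalities. Annals of Probability, 2018.
- C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. 2018.
- J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
- M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. High Dimensional Probability VII, 2016.
- A. Ganesh, A. Thakurta, J. Upadhyay. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585, 2023.
- J. Geumlek, S. Song, K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. NeurIPS, 2017.
- S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
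- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- Y. Lin, Y.-A. Ma, Y.-X. Wang, R. Redberg, Z. Bu. Tractable MCMC for private learning with pure and Gaussian differential privacy. ICLR, 2024.
- Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
- K. Minami, H. Arai, I. Sato, H. Nakagawa. Differential privacy without sensitivity. NeurIPS, 2016.
- Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

# Appendix

## A Proofs of the Comparison Lemmas

### A.1 Proof of Lemma 1

Put $U=V-f$ and $Z=\int e^{-V}$. Take a small $\sigma>0$ and set $\tau=\beta\sigma$. For $x,y\in\Theta$ at distance $r$, we have $V(y)\le U(y)+V(x)-U(x)+Lr$. Strong convexity then gives
$$\begin{aligned}V((1-\tau)x+\tau y)&\le V(x)-\tau U(x)+\tau U(y)+\tau\Big(Lr-\frac{1-\tau}2r^2\Big)\\&\le V(x)-\tau U(x)+\tau U(y)+\frac{\tau L^2}{2(1-\tau)}.\end{aligned}$$

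Write $(1-\tau)x+\tau y=(1-\sigma)x'+\sigma y'$, where $x'=\frac{1-\tau}{1-\sigma}x$ and $y'=\beta y$. Apply Fact 1, with weights $(1-\sigma,\sigma)$, to
$$x'\mapsto e^{-(V(x)-\tau U(x))/(1-\sigma)}\qquad\text{and}\qquad y'\mapsto e^{-\beta U(y)},$$
both extended by zero. After changing variables,
$$\log Z+\frac{\tau L^2}{2(1-\tau)}\ge(1-\sigma)\Big[d\log\frac{1-\tau}{1-\sigma}+\log\int e^{-\frac{V-\tau U}{1-\sigma}}\Big]+\sigma\Big[d\log\beta+\log\int e^{-\beta U}\Big].$$

The two sides agree at $\sigma=0$. We may differentiate there, because $V$ is strongly convex and $f$ is Lipschitz. This yields
$$\frac{\beta L^2}2\ge-\log Z+d(1-\beta)-\pi V+\beta\,\pi U+d\log\beta+\log\int e^{-\beta U}.$$
Substituting this bound on $\log\int e^{-\beta U}$ into
$$\log\frac{\pi}{\mathrm{Gibbs}(\beta U)}=-V-\log Z+\beta U+\log\int e^{-\beta U}$$
proves the lemma. ∎

### A.2 Proof of Lemma 2

Put $U=V-\sum_i\ell_i$ and $U_i=V-k\ell_i$, so that $U=\frac1k\sum_iU_i$. For $y_1,\dots,y_k\in\Theta$ with mean $\bar y$, strong convexity and the Lipschitz property give
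$$\begin{aligned}U(\bar y)&\le\frac1k\sum_i\Big[V(y_i)-\tfrac12\|y_i-\bar y\|^2-k\ell_i(y_i)+k\mu\|y_i-\bar y\|\Big]\\&\le\frac1k\sum_iU_i(y_i)+\frac{k^2\mu^2}2 .\end{aligned}$$
By Fact 1,
$$e^{\beta k^2\mu^2/2}\int e^{-\beta U}\ge\prod_i\Big(\int e^{-\beta U_i}\Big)^{1/k}.$$
Since $e^{-\beta U}=\prod_ie^{-\beta U_i/k}$, it follows that
$$\mathrm{Gibbs}(\beta U)\le e^{\beta k^2\mu^2/2}\prod_i\mathrm{Gibbs}(\beta U_i)^{1/k}.$$
A geometric mean is at most its largest term. ∎

## B Proof of Theorem 1

We work in normalized units. Set
$$\delta=\sqrt{10\Lambda/d}\in[d^{-1/2},1],\qquad\varepsilon_0=(c+5\delta)\mu\sqrt d,\qquad\zeta=8N^4e^{-\Lambda}=\xi/3 .$$

**Typical sets.** Let $\bar\theta_D$ be the mean of $\pi_D$. The set $A_D$ consists of the interior points $\theta$ of $\Theta$ that satisfy $|V_D(\theta)-\pi_DV_D|<\delta d$ and the following conditions:

- On $\mathcal D_n$: $|\ell(\theta)-\pi_D\ell|<\delta\mu\sqrt d$ for all $\ell\in D$.
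- On $\mathcal D_\infty$: $\|\theta-\bar\theta_D\|<(1+\delta)\sqrt d$, and $\ell(\theta)-\pi_D\ell>-(1+2\delta)\mu\sqrt d$ for all $\ell\in D$.

These sets are open. Hence $p_D$ is a supremum of lower semicontinuous functions and is measurable.

We claim that
$$\pi_D(A_D^c)\le4Ne^{-\delta^2d/4}\le\zeta.\tag{1}$$
By Fact 3, the condition on $V_D$ fails with probability at most $2e^{-\delta^2d/4}$. By Fact 2, each remaining one-sided condition fails with probability at most $e^{-\delta^2d/2}$. A union bound proves (1) on $\mathcal D_n$.

On $\mathcal D_\infty$, consider the Jensen gaps $\pi_D\ell-\ell(\bar\theta_D)\ge0$. Their sum over $D$ is at most $\pi_DV_D-V_D(\bar\theta_D)\le d$. So at most $d/(\delta\mu\sqrt d)\le N$ records have a gap larger than $\delta\mu\sqrt d$. For all other records, the required inequality follows from $\|\theta-\bar\theta_D\|<(1+\delta)\sqrt d$. This proves (1) in this case too.

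**Dominating the other posteriors.** Fix $D$, and let $D'$ be at distance $k\ge1$. Write $u=u_k=k\mu/\sqrt d$. We construct a finite family $\mathcal Q_k$ of densities, depending only on $D$ and $k$, such that
$$\pi_{D'}\mathbf 1_{A_{D'}}\le e^{(c+3\delta)ud}\max_{q\in\mathcal Q_k}q.\tag{2}$$
In both cases below, the chosen $\beta$ satisfies
$$1-\beta\le\log(1/\beta)\le cu\le u.\tag{3}$$

*On $\mathcal D_n$.* Let $k_1=|D'\setminus D|$ and $k_2=|D\setminus D'|$. Set
$$1/\beta=1+\frac{(k_1^2+k_2^2)\mu^2}{2d}\le1+\frac{u^2}2 .$$
Then (3) holds by the definition of $c_\star$.

Apply Lemma 1 with $V=V_{D'}$ and $f=\sum_{\ell\in D'\setminus D}\ell$. This compares $\pi_{D'}$ with $\mathrm{Gibbs}(\beta V_{D\cap D'})$. Next, if $k_2>0$, apply Lemma 2 to $V_D$ and the records of $D\setminus D'$. For each $\theta\in A_{D'}$, we obtain a density
$$q=\mathrm{Gibbs}\big(\beta(V_D-k_2\ell)\big),\qquad\ell\in D,\tag{4}$$
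with the term $k_2\ell$ absent if $k_2=0$, such that
$$\begin{aligned}\log\frac{\pi_{D'}(\theta)}{q(\theta)}&\le d(\beta-1-\log\beta)+\frac{\beta(k_1^2+k_2^2)\mu^2}2+(1-\beta)\delta d+\delta ud\\&=d\log(1/\beta)+(1-\beta)\delta d+\delta ud .\end{aligned}$$
By (3), this gives (2). Here $\mathcal Q_k$ consists of the densities (4) over all possible $k_2$ and $\ell$. Thus $|\mathcal Q_k|\le n^2+1$, and only $k\le2n$ occurs.

*On $\mathcal D_\infty$.* Set $1/\beta=1+u+u^2/2\le e^u$. Let $\mathcal Q_k=\{\mathrm{Gibbs}(\beta V_D)\}$, which has the form (4) with $k_2=0$. Put $f=V_{D'}-V_D$, and let $\theta\in A_{D'}$.

For $\ell\in D\setminus D'$, Jensen's inequality gives
$$\ell(\theta)-\pi_{D'}\ell\le\mu\|\theta-\bar\theta_{D'}\|\le(1+\delta)\mu\sqrt d.$$
The records of $D'\setminus D$ are controlled by the definition of $A_{D'}$. Together these give $\pi_{D'}f-f(\theta)\le(1+2\delta)ud$. Lemma 1, with $L=u\sqrt d$, now yields
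$$\begin{aligned}\log\frac{\pi_{D'}(\theta)}{q(\theta)}&\le d(\beta-1-\log\beta)+\frac{\beta du^2}2+(1-\beta)\delta d+\beta(1+2\delta)ud\\&=d\log(1/\beta)+(1-\beta+2\beta u)\delta d .\end{aligned}$$
By (3), this again gives (2).

**The envelope on $A_D$.** Since $\varepsilon_0k=(c+5\delta)ud$, the term of $p_D$ indexed by $D'$ is at most $e^{-2\delta ud}\max_{\mathcal Q_k}q$.

Each density (4) is proportional to $\pi_De^X$, where
$$X=(1-\beta)(V_D-\pi_DV_D)+\beta k_2(\ell-\pi_D\ell).$$
Because $\pi_DX=0$, Jensen's inequality gives $q\le\pi_De^X$. On $A_D$ we have $X\le2\delta ud$, by (3). Hence $p_D=\pi_D$ on $A_D$, and everywhere
$$\pi_D\mathbf 1_{A_D}\le p_D\le\pi_D+w_D,\qquad w_D:=\mathbf 1_{A_D^c}\sum_{k\ge1}\sum_{q\in\mathcal Q_k}e^{-2\delta u_kd}\,q.\tag{5}$$

**The envelope off $A_D$.** We claim that every $q\in\mathcal Q_k$ satisfies
$$e^{-\delta ud}q(A_D^c)\le2\sqrt N\,e^{-\delta^2d/10}.\tag{6}$$
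This is immediate if $u\ge\delta/10$. Otherwise $4(1-\beta)\le4u\le1/2$. Cauchy–Schwarz, with Facts 2 and 3, then gives
$$\pi_De^{2X}\le(e^{16u^2d})^{1/2}(e^{8u^2d})^{1/2}=e^{12u^2d}.$$
A second application of Cauchy–Schwarz and (1) give
$$q(A_D^c)\le e^{6u^2d}\,\pi_D(A_D^c)^{1/2}\le2\sqrt N\,e^{\delta ud-\delta^2d/8},$$
which proves (6).

The sum $\sum_k|\mathcal Q_k|e^{-\delta u_kd}$ is at most $2n(n^2+1)\le4N^3$ on $\mathcal D_n$. On $\mathcal D_\infty$, it is a geometric series bounded by $1/(\delta\mu\sqrt d)\le N$. With (6), this gives $\int w_D\le\zeta$.

**Privacy and accuracy.** By (1) and (5), $\int p_D\in[1-\zeta,1+\zeta]$. For neighbors $D$ and $\tilde D$, the triangle inequality for $\mathrm{dist}$ gives $p_D\le e^{\varepsilon_0}p_{\tilde D}$. So the normalized mechanism has privacy parameter at most
$$\varepsilon_0+\log\frac{1+\zeta}{1-\zeta}\le\varepsilon_0+3\zeta\le\mu\big(c\sqrt d+16\sqrt\Lambda\big)+\xi .$$
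Its density is at least $\pi_D\mathbf 1_{A_D}/(1+\zeta)$. Its TV distance from $\pi_D$ is therefore at most $1-\frac{1-\zeta}{1+\zeta}\le\xi$. ∎

## C Proof of Theorem 2

We work in normalized units. For fixed $z\ne0$ and a uniformly random unit vector $v$,
$$\mathbb P[\sin\angle(z,v)\le s]\le s^{d-1}.\tag{7}$$
Indeed, the squared sine has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$.

### C.1 Datasets of Bounded Size

**The instance.** Let $u=2.800\ldots$ attain the maximum defining $c_\star$. Put $\lambda=1+u^2/2=4.921\ldots$, so that $\log\lambda=c_\star u$. Define
$$w=\lambda^{-1/2},\qquad a=(\lambda-1)w,\qquad b=\sqrt{\lambda^2-1}\,w .$$
These satisfy
$$a^2+b^2=u^2,\qquad w(w+a)=1,\qquad b^2+w^2=\lambda^2w^2 .$$

Let $r_0=w\sqrt d/2$. Let $h(r)=r$ for $r\ge r_0$, and $h(r)=(r^2+r_0^2)/(2r_0)$ for $0\le r<r_0$. For a unit vector $v$, let $P_v$ be the projection onto $v^\perp$ and set
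$$f_v(\theta)=\sqrt d\,\big(a\,h(\|P_v\theta\|)-b\langle v,\theta\rangle\big).$$
This function is convex, $u\sqrt d$-Lipschitz and $2(\lambda-1)$-smooth.

Let $D_v$ consist of $k=\lceil u\sqrt d/\mu\rceil$ copies of $f_v/k$. Each copy is $\mu$-Lipschitz, and $k\le n$ for large $d$. The condition number of $V_{D_v}$ is at most $2\lambda-1<9$.

**The posterior.** Under $\pi_{D_v}$, we have $\langle v,\theta\rangle\sim\mathcal N(b\sqrt d,1)$. The radius $\|P_v\theta\|$ has density proportional to
$$r^{d-2}\exp\big(-r^2/2-a\sqrt d\,h(r)\big).$$
This density is $1$-strongly log-concave. For large $d$, its mode solves $r(r+a\sqrt d)=d-2$, so it equals $(w+o(1))\sqrt d$. Facts 2 and 3 in dimension one show that the radius is within $O(1)$ of its mode in probability.

Thus, with probability $1-o(1)$, the point $\theta/\sqrt d$ lies within $o(1)$ of
$$S_v=\{z:\langle v,z\rangle=b,\ \|P_vz\|=w\}.$$
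On $S_v$ we have $\sin\angle(z,v)=1/\lambda$. Hence the cone
$$E_v=\{z\ne0:\sin\angle(z,v)\le e^\eta/\lambda\}$$
contains a neighborhood of $S_v$ whose radius depends only on $\eta$.

**The mechanism.** Compare $D_v$ with the empty dataset, and average over $v$. With $\varepsilon=(c_\star-\eta)\mu\sqrt d$, inequality (7) gives
$$\mathbb E_v\,\mathbb P[\mathcal M(D_v)\in E_v]\le e^{\varepsilon k}(e^\eta/\lambda)^{d-1}=e^{-\eta(u-1)d+o(d)}.$$
So for some $v$, the output lies outside $E_v$ with probability $1-o(1)$. A posterior sample lies at distance $\Omega_\eta(\sqrt d)$ from the complement of $E_v$ with probability $1-o(1)$. Both claims follow.

### C.2 Datasets of Unrestricted Size

Choose $u>0$ small, and then $\rho<1<R$ close to one, so that $\frac12\log(1+2\rho u/R)>(1-\eta)u$. Then choose $\rho_1\in(\rho,1)$ such that
$$\frac12\log\frac{1-\rho^2}{1-\rho_1^2}+(1-\eta)u-\frac12\log(1+2\rho u/R)<0.\tag{8}$$

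Draw $K=\lceil(1-\rho_1^2)^{-d/2}\rceil$ independent uniform unit vectors $v_j$. With probability $1-o(1)$, every unit vector has inner product at least $\rho$ with some $v_j$. To see this, put $t=(\rho+\rho_1)/2$. A cap $\{v:\langle v,z\rangle\ge t\}$ has measure $(1-t^2)^{d/2}e^{-o(d)}$, so all the $v_j$ miss it with probability $\exp(-e^{\Omega(d)})$. Now take a union bound over a $(t-\rho)$-net of the sphere of size $e^{O(d)}$.

Let $k=\lceil u\sqrt d/\mu\rceil$. Let $D$ contain $k$ copies of $-(u\sqrt d/k)\langle v_j,\cdot\rangle$ for each $j$. Then $\pi_D=\mathcal N(S,I)$, where $S=u\sqrt d\sum_jv_j$. Let $D_{-j}$ and $S_{-j}$ omit block $j$. Both are independent of $v_j$.

Suppose that the covering property holds and that $z=\theta-S$ has norm at most $R\sqrt d$. Choose $j$ with $\langle z,v_j\rangle\ge\rho\|z\|$. Since $\theta-S_{-j}=z+u\sqrt d\,v_j$,
$$\sin^2\angle(\theta-S_{-j},v_j)\le s^2:=\frac{1-\rho^2}{1+2\rho u/R}.$$
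For each $j$, compare $D$ with $D_{-j}$ and apply (7). With $\varepsilon=(1-\eta)\mu\sqrt d$, this gives
$$\mathbb P\big[\|\mathcal M(D)-S\|\le R\sqrt d\big]\le o(1)+Ke^{\varepsilon k}s^{d-1}.$$
By (8), the right-hand side tends to zero. The same bound therefore holds for some fixed choice of the $v_j$. The posterior concentrates at radius $(1+o(1))\sqrt d$ around $S$, and $R>1$. Both claims follow. ∎

## D Proof of Theorem 3

**Upper bound.** Choose $\Lambda$ with $\log(nd)\ll\Lambda\ll d$. Then $\xi=24n^4e^{-\Lambda}$ is smaller than every fixed power of $1/(nd)$. In particular, $\xi=o(\varepsilon)$. Choose $\gamma$ so that the privacy bound of Theorem 1 equals $\varepsilon$. This gives
$$\mu=(1-o(1))\frac{\varepsilon}{c_\star\sqrt d},\qquad\frac d\gamma=(c_\star^2+o(1))\frac{d^2G^2}{m\varepsilon^2}.$$

In normalized units, let $\theta^*$ minimize $V_D$ and put $H=V_D-V_D(\theta^*)$. By (5) and Fact 3, the expected excess risk is at most
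$$\frac{d+\int Hw_D}{\gamma(1-\zeta)}.$$
It remains to show that $\int Hw_D=o(1)$.

Let $q$ be a density of the form (4). Since $H\ge\|\theta-\theta^*\|^2/2$ and $\beta k_2^2\mu^2\le2d$,
$$\beta k_2|\ell(\theta)-\ell(\theta^*)|\le\beta H(\theta)/2+2d .$$
Therefore
$$q\,e^{\beta H/4}\le e^{4d}\,\frac{\int e^{-\beta H/4}}{\int e^{-3\beta H/2}}\le(6e^4)^d .$$
The last step uses $H(\theta^*+(\theta-\theta^*)/6)\le H(\theta)/6$ and a change of variables.

It follows that $qH^2=O(d^2/\beta^2)$. For large $d$ we have $\mu\le\sqrt d$, so $1/\beta\le1+n^2$. The sum in (5) has at most $4n^3$ terms, and hence $\int H^2w_D\le\mathrm{poly}(n,d)$. By Cauchy–Schwarz,
$$\int Hw_D\le\sqrt{\zeta\,\mathrm{poly}(n,d)}=o(1).$$

**Lower bound.** By rescaling, assume $G=m=1$. Take $\Theta=\mathbb R^d$ and $g=\|\cdot\|^2/2$. Fix $\eta>0$, and set
$$k=\lceil2d/\varepsilon\rceil,\qquad\omega=e^{-2-\eta},\qquad a=\sqrt{\tfrac{1+\omega}2},\qquad b=\sqrt{\tfrac{1-\omega}2}.$$
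For a unit vector $v$, let $D_v$ consist of $k$ copies of $\|\theta-kav\|$. For large $d$, we have $k\le n$. Since $a\le1$, the minimizer is $kav$. The excess risk at $\theta=kz$ is $k^2\Phi(z)$, where
$$\Phi(z)=\tfrac12\|z\|^2-\tfrac12a^2+\|z-av\| .$$

Let $z$ lie on the boundary of the cone of half-angle $\arcsin\omega$ about $v$, and put $r=\|z\|\ge0$. Since $a^2+b^2=1$, Cauchy–Schwarz gives
$$\|z-av\|=\sqrt{\big(a\sqrt{1-\omega^2}-r\big)^2+a^2\omega^2}\ge b\big(a\sqrt{1-\omega^2}-r\big)+a^2\omega .$$
Using $r^2/2-br\ge-b^2/2$, we obtain
$$\Phi(z)\ge-\frac12+\frac{1-\omega^2}2+\frac{(1+\omega)\omega}2=\frac\omega2 .$$

The convex set $\{\Phi<\omega/2\}$ contains $av$ and misses the boundary of the cone, so it lies inside the cone. Compare $D_v$ with the empty dataset and apply (7). For every $\varepsilon$-DP mechanism,
$$\mathbb E_v\,\mathbb P\big[\text{excess risk on }D_v<\omega k^2/2\big]\le e^{\varepsilon k}\omega^{d-1}=e^{-\eta d+o(d)}.$$
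Hence some $D_v$ has expected excess risk at least $(2e^{-2-\eta}-o(1))\,d^2/\varepsilon^2$. Letting $\eta\to0$ completes the proof. ∎
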